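# Self-calibration in tomography for arbitrary objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable projection calibrates a tomographic scan by eliminating the image and minimizing over the unknown orientations and offsets. Its convergence theory yields stationary points. The classical theorems that identify the minimizers with the true geometry require the object to be generic. We settle the uniqueness question for arbitrary objects. In three dimensions, every compactly supported object of non-zero mass is determined up to an isometry by the unlabelled set of its unaligned projections. We also find exactly the objects for which a partial set of views can fail. They form an explicit family, and each has a mirror plane. In two dimensions even the full set of projections can fail, with or without positivity constraints, and we classify the failures. Finally, we show that for every non-exceptional three-dimensional object, the projected function of sufficiently many generic views grows quadratically away from the true geometry. This gives Lipschitz stability under non-smooth regularization and local linear convergence of variable projection.

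## 1 Introduction

The subject of this paper is the separable problem

$$
\min_{x}\ \min_{v\in\mathcal C}\ \tfrac12\|A(x)v-d\|^2+\lambda r(v). \tag{1.1}
$$

Here $v$ is an image on $\mathbb R^n$, with $n=2$ or $3$, the data $d$ consist of $k$ parallel-beam projections, and $x$ lists the unknown orientation and offset of each projection. The set $\mathcal C$ and the function $r\ge0$ carry non-smooth prior information, such as positivity or small total variation. We ask for which objects (1.1) returns the true geometry. Two applications lead to this question.

### 1.1 Motivating examples

**Misaligned scans.** In high-resolution computed tomography the angles and offsets are known only approximately, and are estimated together with the image [1, 11, 12, 20]. Van Leeuwen and Aravkin [19] use this problem, with positivity or total variation, as a case study for non-smooth variable projection.

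**Single-particle imaging.** In cryo-electron microscopy the orientations are entirely unknown. They may cover only part of the rotation group, with an unknown distribution. Many specimens of interest, such as viruses, are highly symmetric and therefore not generic.

### 1.2 Approach

A *view* is an $n\times(n-1)$ matrix $R$ with orthonormal columns, and $\mathcal V$ denotes the manifold of views. The projection $P_Rv$ is the push-forward of $v$ under $y\mapsto R^Ty$. A *geometry* is a list $x=(R_i,s_i)_{i=1}^k$ of views and offsets, and

$$
A(x)v=\big((P_{R_i}v)(\cdot-s_i)\big)_{i=1}^k .
$$

Variable projection (VP), due to Golub and Pereyra [9], eliminates the image. For $\lambda=0$ it leads to the projected function

$$
\overline f(x)=\inf_{v\in\mathcal C}f(x,v),\qquad f(x,v)=\tfrac12\|A(x)v-d\|_{L^2}^2,
$$

and to the iteration

$$
x_{l+1}=x_l-\alpha\nabla_xf(x_l,\overline v(x_l)), \tag{1.2}
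$$

where $\overline v(x)$ solves the inner problem. It is shown in [19] that such iterations approach stationarity despite non-smooth terms in $v$, provided the inner problem is strongly convex. This leaves open whether $\overline f$ is smallest only at the true geometry.

Uniqueness has traditionally been studied through common lines and low-order moments [10, 18]. Basu and Bresler [3, 4] proved uniqueness and studied stability in the plane under conditions on the moments. Lamberg and Ylinen [14] weakened these conditions, and Lamberg [13] treated generic objects in space. An infinitesimal common-line method appears in [7], and generic band-limited objects are studied through invariants in [2].

The closest statement we know of that is not restricted to generic objects is that of Panaretos [15], on identifying a density from the law of a uniformly random projection. It assumes that the distribution of the views is known, which we do not. These summaries of older uniqueness results are from memory, and no proof below depends on them.

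Like these authors, we work with the moments

$$
m_j(\xi)=\int\langle \xi,y\rangle^j\,u(y)\,dy ,\qquad j\ge0,
$$

of the true object $u$. They are *forms*, meaning real homogeneous polynomials. In space, a projection reveals their restriction to a great circle. We differentiate the unknown correspondence between the great circles of two objects. Either this correspondence is an isometry, or all moments are first integrals of one quadratic vector field. The fields that can occur are then classified on the complex cone $\langle\xi,\xi\rangle=0$.

**Example.** Positivity does not ensure uniqueness. Let $u_0\ge0$ and $h$ be smooth, compactly supported radial functions of mass one on $\mathbb R^2$, with $u_0>0$ on the support of $h$. For small $\epsilon>0$ the functions

$$
u=u_0+\epsilon\,\partial_1\Delta h,\qquad v=u_0+\epsilon\,(\partial_1^3-3\partial_1\partial_2^2)h \tag{1.3}
$$

are non-negative. If $H$ is the projection of $h$, the two perturbations project at angle $\theta$ to $\epsilon\cos\theta\,H'''$ and $\epsilon\cos3\theta\,H'''$. Hence $P_{3\theta}u=P_\theta v$ for every $\theta$, although only $v$ has three-fold symmetry. In the plane, some hypothesis on the object is therefore needed even when the angles are known to be uniformly distributed.

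### 1.3 Contributions and outline

We prove the following.

1. Every three-dimensional object is determined by the set of its projections. We characterize those that are determined by partial views.
2. We characterize the planar objects with either property.
3. The projected function of finitely many views grows quadratically, with consequences for regularized calibration and for (1.2).

Section 2 states the results, Section 3 applies them to particular objects, and Section 4 concludes.

## 2 Uniqueness and growth of the projected function

All proofs are in the appendices. An *object* is a real, compactly supported distribution of mass one with centroid at the origin. This normalization loses nothing for images of non-zero mass. Any projection reveals the mass, and centring each projection removes its offset. Two objects are *congruent* if they differ by an element of $O(n)$.

Write $\mathcal P(u)=\{P_Ru:R\in\mathcal V\}$. We use two notions of uniqueness.

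- $u$ is **determined by all views** if every object $v$ with $\mathcal P(v)=\mathcal P(u)$ is congruent to $u$.
- $u$ is **determined by partial views** if $v$ is congruent to $u$ whenever $P_Ru\in\mathcal P(v)$ for all $R$ in a Zariski-dense subset of $\mathcal V$.

In the plane, Zariski-dense means infinite. In space, every set of positive measure is Zariski-dense, as is almost every infinite sequence of views. We assume nothing about how the views of $u$ and $v$ correspond.

### 2.1 Three dimensions

Put $q(\xi)=\langle\xi,\xi\rangle$. A family of forms on $\mathbb R^3$ is *exceptional* if all its members are polynomials in $q$ and a single form $w$, where

$$
w=\ell_1\qquad\text{or}\qquad w=\ell_1^a\ell_2^b . \tag{2.1}
$$

Here $\ell_1,\ell_2$ are independent real linear forms and $a,b\ge1$ are coprime. An object is exceptional if its moments are. Examples are objects of revolution and, with $a=b=1$, uniform ellipsoids.

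Every exceptional object is symmetric under reflection in a plane containing $\nabla\ell_1$ and $\nabla\ell_2$. Exceptionality can also be expressed as a linear system in eight unknowns.

**Lemma 2.1.** *A family of forms is exceptional if and only if there is a non-zero vector field $V$, whose components are quadratic forms, such that $\langle V,\xi\rangle=0$ and $\langle V,\nabla g\rangle=0$ for every member $g$.*

Our main result is the following.

**Theorem 2.2.** *Let $u$ be an object in $\mathbb R^3$.*

*(a) $u$ is determined by all views.*

*(b) $u$ is determined by partial views if and only if it is not exceptional. In particular, this holds whenever $u$ has no mirror plane.*

**Remark.** The competing objects that we construct, here and in Theorem 2.4, are smooth when $u$ is. They need not be non-negative, although they are in the examples of Sections 1.2 and 3.

### 2.2 Two dimensions

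In the plane we regard $m_j$ as a trigonometric polynomial in the angle $\theta$, and write $\deg m_j$ for its degree. The next lemma is a form of Lüroth's theorem known from work on trigonometric polynomials [6]. We include a proof.

**Lemma 2.3.** *Let $u$ be a non-radial planar object. There are an integer $N\ge1$ and a rational function $\zeta$ of finitely many moments such that $m_j=G_j(\zeta)$ for all $j$, and one of the following holds.*

*(I) $\zeta=e^{iN\theta}$, and the $G_j$ are Laurent polynomials.*

*(II) $\zeta$ is a real trigonometric polynomial of degree $N$ with $\zeta(\theta+\pi)=(-1)^N\zeta(\theta)$, and the $G_j$ are polynomials.*

Call an integer $\widetilde N\ge1$ *admissible* if

$$
\widetilde N\equiv N \pmod 2\qquad\text{and}\qquad \widetilde N\deg m_j\le jN\quad\text{for all non-constant }m_j .
$$

**Theorem 2.4.** *Let $u$ be a non-radial planar object.*

*(a) $u$ is determined by all views if and only if $N$ is the only admissible integer. This holds whenever $m_2$ is not constant.*

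*(b) $u$ is determined by partial views if and only if, in addition, it has no mirror axis.*

*A radial object is determined by all views, but not by partial views.*

For the object $u$ in (1.3), $N=1$ and the integer $3$ is admissible.

### 2.3 Finitely many views

Let $d=A(x_*)u$ with $x_*=(R_i,s_i)_{i=1}^k$, and let $\mathrm{Sym}(u)\subset O(n)$ be the symmetry group of $u$. Isometries and symmetries of the object produce the equivalent geometries

$$
\mathcal X_*=\Big\{\big(S_i,\ s_i-S_i^T\tau\big)_{i=1}^k:\ S_i=Ug_iR_i,\ U\in O(n),\ g_i\in\mathrm{Sym}(u),\ \tau\in\mathbb R^n\Big\}.
$$

We make two assumptions.

**H1.** The object $u$ and the members of $\mathcal C$ are $L^2$ functions supported in a fixed ball. Either $\mathcal C$ consists of non-negative functions, or it is bounded in $L^1$. The offsets range over a fixed bounded open set.

**H2.** If $n=3$, the object is not exceptional. If $n=2$, then $m_2$ is not constant, and at each critical point of $m_2$ some $m_j$ has non-zero derivative.

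**Theorem 2.5.** *Assume H1 and H2. There is a number $k_0$, depending only on $u$, such that for all $k\ge k_0$ and almost all $(R_1,\dots,R_k)$ there is $c>0$ with*

$$
\overline f(x)\ \ge\ c\,\operatorname{dist}(x,\mathcal X_*)^2\qquad\text{for every geometry }x .
$$

Finitely many projections do not determine the image. The theorem shows that they nevertheless determine the geometry stably, whatever regularizer is used.

**Corollary 2.6.** *In the setting of Theorem 2.5, let $u\in\mathcal C$, and replace $d$ in (1.1) by data $d^\delta$ with $\|d^\delta-d\|\le\delta$. Every feasible pair $(x,v)$ whose objective value is at most that of $(x_*,u)$ satisfies*

$$
\operatorname{dist}(x,\mathcal X_*)\le \sqrt{2/c}\,\Big(\delta+\sqrt{\lambda r(u)}\Big).
$$

To run (1.2), we discretize the image and remove the isometries by restricting $x$ to a slice.

**Corollary 2.7.** *In the setting of Theorem 2.5, let $\mathcal C\ni u$ be a closed convex subset of a finite-dimensional space of compactly supported $C^2$ functions on which $A(x_*)$ is injective. Restrict $x$ to a smooth submanifold through $x_*$ whose tangent space is complementary to that of $\mathcal X_*$, and use local coordinates on it. For small $\alpha>0$ and $x_0$ near $x_*$, the iteration (1.2) converges linearly to $x_*$.*

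The injectivity required here is the strong convexity assumption of [19], imposed at $x_*$.

## 3 Case studies

### 3.1 Single-particle imaging

A chiral molecule has no mirror plane, so Theorems 2.2(b) and 2.5 apply to it whatever its rotational symmetry. This includes icosahedral particles, whose moments of order below six are isotropic and say nothing about the views.

Suppose the views of a non-exceptional object $u$ are drawn from an unknown distribution with a density. If another object $v$, with any distribution of views, produces the same law of centred projections, then $P_Ru\in\mathcal P(v)$ on a set of positive measure. Hence $v$ is congruent to $u$. Preferred orientations and unknown offsets therefore do not destroy identifiability.

### 3.2 Ellipses and ellipsoids

The projection of a uniform ellipse or ellipsoid with covariance $\Sigma$ depends only on $R^T\Sigma R$. If $\Sigma$ has distinct eigenvalues, a small change of these eigenvalues can be compensated by small changes in finitely many generic views. So $\overline f$ has inequivalent zeros arbitrarily close to $x_*$, even under positivity constraints.

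Ellipsoids also show that Theorem 2.2(a) depends on the dimension. By interlacing and its converse [8], two ellipsoids in $\mathbb R^5$ that differ only in the middle axis have the same set of two-dimensional projections.

### 3.3 The number of views

The number $k_0$ cannot be bounded independently of the object, even in space. Let $u=u_0+\epsilon\,\partial_3^\mu h$ with $\mu\ge2$. Here $u_0\ge0$ is radial and positive on a large ball, and $h\in C_c^\infty$ is chosen so that $u$ has no mirror plane.

Take $3\le k\le\mu+1$ generic views. After a rotation within each view, the perturbation projects to $\epsilon\,\partial_1^\mu f_i$ with $f_i\in C_c^\infty(\mathbb R^2)$. Choose pairwise non-parallel horizontal unit vectors $\omega_i$, and let $S_i$ have columns $\omega_i$ and $(0,0,1)^T$. Choose $F_i\in C_c^\infty(\mathbb R^3)$ with $P_{S_i}F_i=f_i$, and binary forms $L_i$ of degree $\mu$ with $L_i(\omega_l)=\delta_{il}$. Then

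$$
v=u_0+\epsilon\sum_iL_i(\partial_1,\partial_2)F_i
$$

satisfies $P_{S_i}v=P_{R_i}u$ for all $i$, and is non-negative for small $\epsilon$. The generic views are thus explained exactly by a single-axis tilt series.

## 4 Conclusions

We have determined which objects can be recovered from parallel-beam projections with unknown orientations and offsets. In space the full set of projections always suffices, and partial views suffice outside an explicit family of mirror-symmetric objects. In the plane there are further ambiguities, which positivity does not remove. Under H1 and H2, minimizing the projected function of enough generic views is a stable way to find the geometry.

The results assume untruncated projections, and the constant in Theorem 2.5 is not explicit. Quadratic growth does not exclude local minima far from $\mathcal X_*$, so we make no claim of global convergence for (1.2).

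## Appendix A. Proof of Lemma 2.1

Write $Vg=\langle V,\nabla g\rangle$. The quadratic fields with $\langle V,\xi\rangle=0$ form a space of dimension $18-10=8$. They are therefore the fields $\xi\times M\xi$, where $M$ is a real matrix determined up to a multiple of the identity. All of them annihilate $q$.

For non-zero linear forms $\ell_1,\ell_2$ and integers $a,b\ge0$, not both zero, put

$$
V_{a,b}=\frac{1}{a+b}\ \xi\times\big(a\,\ell_2\nabla\ell_1+b\,\ell_1\nabla\ell_2\big).
$$

This field annihilates $\ell_1^a\ell_2^b$. It is non-zero because its matrix satisfies $\langle\xi,M\xi\rangle=\ell_1\ell_2$. This proves necessity.

Conversely, let $V=\xi\times M\xi\ne0$ annihilate the family. Let $g$ be any form of degree $j\ge1$ with $Vg=0$ and $q\nmid g$. If there is none, every member is a multiple of a power of $q$, and we are done.

We first note that

$$
M'\text{ skew and }(\xi\times M'\xi)\,g\equiv0\ (\mathrm{mod}\ q)\quad\Longrightarrow\quad M'=0. \tag{A.1}
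$$

Indeed, if $M'\xi=c\times\xi$, the field is $qc-\langle c,\xi\rangle\xi$. By Euler's identity $q$ divides $j\langle c,\xi\rangle g$. As $q$ is irreducible, $c=0$.

By (A.1), the symmetric part of $M$ is not scalar. After subtracting its middle eigenvalue, we have $\langle\xi,M\xi\rangle=\ell_1\ell_2$ for non-zero real linear forms $\ell_1,\ell_2$.

The set $\{q=g=0\}\subset\mathbb C^3$ is a finite union of lines and is invariant under the local flow of $V$. On these lines $V(\xi)$ is therefore parallel to $\xi$, which gives

$$
0=\xi\times V(\xi)=\langle\xi,M\xi\rangle\,\xi-q\,M\xi=\ell_1\ell_2\,\xi .
$$

So every zero of $g$ on the projective conic $q=0$ is a zero of $\ell_1\ell_2$.

The conic has no real points. Each real line therefore meets it in two distinct conjugate points, at which the real form $g$ vanishes to the same order. It follows that $g$ has the same divisor on the conic as some $\ell_1^a\ell_2^b$ with $a+b=j$. Hence

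$$
g=\gamma\,\ell_1^a\ell_2^b+q\,g_1 \tag{A.2}
$$

for a real $\gamma\neq0$ and a form $g_1$. The field $V-V_{a,b}$ has a skew matrix and maps $g$ to a multiple of $q$. By (A.1), $V=V_{a,b}$.

If $ab=0$ or $\ell_1,\ell_2$ are dependent, then $V$ is a linear form times the generator of the rotations about an axis. The forms it annihilates are polynomials in $q$ and the axial coordinate.

Otherwise $V$ determines the ratio $a:b$, so this ratio is the same for every $g$. Let $w$ be the form (2.1) with this ratio. Then (A.2) reads $g=\gamma w^e+qg_1$, where $Vg_1=0$ and $g_1$ has lower degree. By induction, every form annihilated by $V$ is a polynomial in $q$ and $w$. ∎

## Appendix B. Rigidity of great circles

We use the following standard facts about semialgebraic sets [5, 17].

- Their projections are semialgebraic.
- A semialgebraic subset of $\mathcal V^k$ without interior has lower dimension, has measure zero, and is not Zariski-dense.
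- The dimension of a family is at most that of its base plus that of its largest fibre.
- A semialgebraic family of non-empty sets over a disc has a semialgebraic selection, which is smooth on a smaller disc.

Let $p$ be a finite family of forms on $\mathbb R^n$, and put $\Psi(R)=p\circ R$. Below, $\tilde p$ and $\dot p$ denote families with the same degrees as $p$. We call $p$ *rigid* if it has these four properties.

**R1.** If $p\circ R\in\{\tilde p\circ S:S\in\mathcal V\}$ for all $R$ in a non-empty open set, then $p=\tilde p\circ U$ for some $U\in O(n)$.

**R2.** For almost every $R$, the equation $p\circ S=p\circ R$ implies $S=UR$ for some $U\in O(n)$ with $p\circ U=p$.

**R3.** If $\dot p\circ R$ lies in the range of $D\Psi(R)$ on a non-empty open set, then $\dot p(\xi)=Dp(\xi)\Theta\xi$ for a skew matrix $\Theta$.

**R4.** $D\Psi(R)$ is injective for almost every $R$.

**Proposition B.1.** *Every finite non-exceptional family of forms on $\mathbb R^3$ is rigid.*

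The proof needs some notation and two lemmas. Identify a view $R=(e_1,e_2)$ with the frame $(e_1,e_2,e_3)\in SO(3)$, where $e_3=e_1\times e_2$. Let $X_1,X_2,X_3$ be the left-invariant vector fields defined by $X_ie_l=e_i\times e_l$. Then $[X_1,X_2]=X_3$ and cyclically, so the dual one-forms satisfy

$$
d\eta_3=-\eta_1\wedge\eta_2. \tag{B.1}
$$

The flow of $X_3$ is $R\mapsto R^t=RT_t$, where $T_t$ is the rotation by $t$ about the third axis. Put $\sigma=(\cos t,\sin t)$, and let $\perp$ denote rotation by $\pi/2$ in $\mathbb R^2$.

The function $W(R)=p(e_1)$ satisfies $X_1W=0$. Moreover $X_3W$ and $-X_2W$ are the derivatives of $p$ along and across the great circle of $R$. Call $R$ *special* if there are a quadratic form $Q\ne0$ and a linear form $L$ on $\mathbb R^2$ with

$$
Q(\sigma)\,X_2W(R^t)+L(\sigma)\,X_3W(R^t)=0\qquad\text{for all }t. \tag{B.2}
$$

**Lemma B.2.** *If the set of special views has non-empty interior, then $p$ is exceptional.*

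*Proof.* We may assume that some member $h$ is not constant on the unit sphere. By (B.2), the restriction of $p$ to the sphere has rank at most one on an open set. Hence the non-zero field $\xi\times\nabla h$ annihilates every member of $p$.

Divide this field by the greatest common divisor of its components. The result $V$ is homogeneous of some degree $\nu\ge1$, is orthogonal to $\xi$, and annihilates $p$. It has only finitely many complex projective zeros.

Choose a special view whose complexified plane contains none of these zeros, and on whose circle $h$ is not constant. On this plane,

$$
V(y_1e_1+y_2e_2)=\beta_1(y)\,(-y_2e_1+y_1e_2)+\beta_2(y)\,e_3 ,
$$

where $\beta_1,\beta_2$ are forms of degrees $\nu-1$ and $\nu$ with no common projective zero.

On the circle, $Vh=0$ reads $\beta_1X_3h=\beta_2X_2h$. Since $X_3h\not\equiv0$, this shows that $\beta_2\ne0$. Together with (B.2) it gives $\beta_1Q+\beta_2L=0$. Thus $\beta_2$ divides $Q$, and $\nu\le2$. Multiply $V$ by a linear form if $\nu=1$, and apply Lemma 2.1. ∎

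**Lemma B.3.** *Let $p$ be non-exceptional, and let $\Omega\subset SO(3)$ be non-empty, open, connected and invariant under $R\mapsto R^t$.*

*(i) Let $\phi:\Omega\to SO(3)$ be smooth, with $\phi(R^t)=\phi(R)^t$ and $p\circ R=\tilde p\circ\phi(R)$. Then $\phi(R)=UR$ as views, for a fixed $U\in O(3)$, and $p=\tilde p\circ U$.*

*(ii) Let $K$ be a smooth vector field on $\Omega$ with $[X_3,K]=0$ and $X_1KW=0$. Then $K(R)=\Theta R$ for a fixed skew matrix $\Theta$.*

*Proof.* (i) Let $B(R)$ be the matrix of $D\phi(R)$ in the bases $X_1,X_2,X_3$. Equivariance gives

$$
B(R)=\begin{pmatrix}C&0\\c^T&1\end{pmatrix},\qquad B(R^t)=T_t^{-1}B(R)\,T_t , \tag{B.3}
$$

with a $2\times2$ matrix $C$ and a vector $c\in\mathbb R^2$. Put $\widetilde W=\tilde p(e_1)$. Differentiating $W=\widetilde W\circ\phi$ at $R^t$, and using $X_1W=X_1\widetilde W=0$, we obtain $X_3W=X_3\widetilde W$ and

$$
\begin{aligned}
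0&=\langle C\sigma,\sigma^\perp\rangle\,X_2\widetilde W+\langle c,\sigma\rangle\,X_3W,\\
X_2W&=\langle C\sigma^\perp,\sigma^\perp\rangle\,X_2\widetilde W+\langle c,\sigma^\perp\rangle\,X_3W .
\end{aligned} \tag{B.4}
$$

Eliminate $X_2\widetilde W$, using $c^\perp=\langle c,\sigma\rangle\sigma^\perp-\langle c,\sigma^\perp\rangle\sigma$. This gives

$$
\langle C\sigma,\sigma^\perp\rangle\,X_2W+\langle Cc^\perp,\sigma^\perp\rangle\,X_3W=0 .
$$

So $R$ is special unless $C$ is scalar. By Lemma B.2 and continuity, $C=\kappa I$ throughout $\Omega$, for some function $\kappa$. The analytic function $X_3W$ is not identically zero, so the first equation in (B.4) gives $c=0$.

Thus $\phi$ pulls back $\eta_1,\eta_2,\eta_3$ to $\kappa\eta_1,\kappa\eta_2,\eta_3$, and (B.1) forces $\kappa^2=1$. If $\kappa=1$, then $\phi$ preserves the left-invariant fields and is left multiplication by a rotation. If $\kappa=-1$, the same applies to $R\mapsto\phi(R)^\pi$, which is the view $-\phi(R)$. In both cases $\phi(R)=UR$. Then $p=\tilde p\circ U$ on an open subset of the sphere, and hence everywhere.

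(ii) Define $B$ by $[X_l,K]=\sum_iB_{il}X_i$. It satisfies (B.3) with the corner entry $1$ replaced by $0$. The identity $[X_1,K]W=0$ at $R^t$ reads

$$
\langle C\sigma,\sigma^\perp\rangle\,X_2W+\langle c,\sigma\rangle\,X_3W=0 .
$$

As before, $C=\kappa I$ and $c=0$. The Lie derivatives of $\eta_1,\eta_2,\eta_3$ along $K$ are therefore $\kappa\eta_1,\kappa\eta_2,0$, and (B.1) gives $\kappa=0$. So $K$ commutes with all left-invariant fields, which proves the claim. ∎

*Proof of Proposition B.1.* Each of the relations below is semialgebraic and invariant under rotation within the view. If it is solvable on an open set of views, we select a smooth solution over a small disc of normals $e_3$ and extend it equivariantly.

For R1, select $S$ with $\tilde p\circ S=p\circ R$, and apply Lemma B.3(i).

If R2 failed, we could select $S$ with $p\circ S=p\circ R$ and $S\neq UR$ for every symmetry $U$ of $p$. This contradicts Lemma B.3(i).

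For R3, select $K$ with $D\Psi(R)K=\dot p\circ R$. Then $KW=\dot p(e_1)$, so $X_1KW=0$ and Lemma B.3(ii) applies.

If R4 failed, we could select a non-vanishing $K$ with $KW=0$. By Lemma B.3(ii), a non-zero field $\Theta\xi$ would annihilate $p$. Lemma 2.1, applied to $\xi_1\Theta\xi$, would make $p$ exceptional. ∎

## Appendix C. Proof of Theorem 2.2

Write $\tilde m_j$ for the moments of $v$. Since $\hat u=\sum_j(-i)^jm_j/j!$, we have $P_Ru=P_Sv$ if and only if $m_j\circ R=\tilde m_j\circ S$ for all $j$. The following lemma constructs competing objects in either dimension.

**Lemma C.1.** *Let $u$ be an object and let $\tilde m_j$ be forms of degree $j$. Suppose that for every unit vector $\omega$ there is a unit vector $\omega'$ with $\tilde m_j(\omega)=m_j(\omega')$ for all $j$. Then the $\tilde m_j$ are the moments of an object, which is smooth if $u$ is.*

*Proof.* On the real unit sphere, $|\tilde m_j|\le C_0C_1^j$ for some constants. By polarization, $|\tilde m_j(\xi)|\le C_0(2eC_1|\xi|)^j$ on $\mathbb C^n$. So $F=\sum_j(-i)^j\tilde m_j/j!$ is entire of exponential type.

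For real $t$ we have $F(t\omega)=\hat u(t\omega')$. Hence $F$ grows at most polynomially on $\mathbb R^n$, and decays rapidly if $u$ is smooth. By the Paley–Wiener–Schwartz theorem [16], an entire function of exponential type with polynomial growth on $\mathbb R^n$ is the Fourier transform of a compactly supported distribution. Its moments are the $\tilde m_j$. ∎

Let $w$ be as in (2.1), with $(a,b)=(1,0)$ in the linear case. Its restriction to the circle of $R$ is

$$
w_R(t)=\rho\,\cos^a(t-t_1)\cos^b(t-t_2),\qquad \rho=|R^T\nabla\ell_1|^a\,|R^T\nabla\ell_2|^b . \tag{C.1}
$$

**Lemma C.2.** *The map $R\mapsto(\rho,t_1,t_2)$, with $t_2$ omitted in the linear case, is a submersion on a dense open set.*

*Proof.* The linear case is immediate. Otherwise, $\rho$ and $t_1-t_2$ depend only on $e_3$, and are analytic on the sphere with four points removed. Use polar coordinates $(\varepsilon,\chi)$ about the direction of $\nabla\ell_1$. Up to $\varepsilon=0$, the functions $\log\rho-a\log\sin\varepsilon$ and $t_1-t_2$ are smooth in $(\varepsilon,\chi)$, and $\partial_\chi(t_1-t_2)=\pm1$ at $\varepsilon=0$.

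The Jacobian of $(\log\rho,t_1-t_2)$ is therefore $\pm a/\varepsilon+\mathcal O(1)$. By analyticity it is non-zero on a dense open set. Finally, $R\mapsto R^t$ shifts $t_1$ and $t_2$ together. ∎

### Proof of part (b)

Let $u$ be non-exceptional. The quadratic fields of Lemma 2.1 that annihilate $p_J=(m_2,\dots,m_J)$ form a decreasing sequence of finite-dimensional spaces with trivial intersection. So $p_J$ is non-exceptional, and hence rigid, for all large $J$.

Suppose $P_Ru\in\mathcal P(v)$ on a Zariski-dense set. For each large $J$, the semialgebraic set of views $R$ for which $p_J\circ R=\tilde p_J\circ S$ is solvable has interior. By R1, the set $\{U\in O(3):p_J=\tilde p_J\circ U\}$ is non-empty. These sets are compact and nested, so they have a common element. Hence $v$ is congruent to $u$.

Now let $u$ be exceptional. If $u$ is radial, take for $v$ the tensor product of its projection with a smooth one-dimensional object of different variance. Then $\mathcal P(u)\subset\mathcal P(v)$, and $v$ is not radial.

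Otherwise $m_j=G_j(w)$ on the sphere, with some $G_j$ non-constant. Replace $w$ by $\gamma w$, where $0<\gamma<1$. The range of $w$ on the sphere is an interval containing $0$, so Lemma C.1 gives an object $v$ with these new moments.

By Lemma C.2, for $\gamma$ near $1$ the equation $w_R=\gamma w_S$ is solvable for all $R$ in an open set. For those views, $P_Ru=P_Sv$. The integral of $G_j(\gamma w)^2$ over the sphere is a congruence invariant and a non-constant polynomial in $\gamma$. So $v$ is not congruent to $u$ for all but finitely many $\gamma$. ∎

### Proof of part (a)

Let $\mathcal P(u)=\mathcal P(v)$. If one object is radial, the two have the same moments. If one is non-exceptional, part (b) applies. We may therefore assume that both are non-radial and that, on the sphere,

$$
m_j=G_j(w),\qquad \tilde m_j=\widetilde G_j(\tilde w),
$$

with $w,\tilde w$ as in (2.1), of degrees $N,\widetilde N$. Fix $j$ such that $G=G_j$ is non-constant. Then so is $\widetilde G=\widetilde G_j$. We regard $w_R$ as a Laurent polynomial in $z=e^{it}$. Its degree is $N$ unless $\rho=0$.

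*Step 1: corresponding restrictions are affinely related.* Consider the plane curve $G(X)=\widetilde G(Y)$. On the smooth projective model of each of its irreducible components, $X$ defines a non-constant map $\pi$ to $\mathbb P^1$. Let $\Lambda$ be the finite set of non-zero complex numbers that are branch values of one of these maps or roots of $G(X)=\widetilde G(0)$.

Call $R$ *good* if $\rho>0$, if $t_1\not\equiv t_2$ modulo a half-turn (when $b>0$), and if no critical value of $w_R$ lies in $\Lambda$. The non-zero critical values are proportional to $\rho$, so good views are dense by Lemma C.2.

Let $R$ be good and let $P_Ru=P_Sv$. Then $z\mapsto(w_R,\tilde w_S)$ maps $\mathbb P^1$ onto one of the components, and $w_R$ factors through its map $\pi$. Every branch value of $\pi$ is a critical value of $w_R$. Hence $\pi$ is branched only over $0$ and $\infty$, and is a power map in a suitable coordinate.

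It follows that $w_R$ is the $(\deg\pi)$-th power of a rational function. The multiplicities of its zeros have greatest common divisor one, so $\deg\pi=1$. Thus $\tilde w_S=F(w_R)$ for a rational function $F$ with $G=\widetilde G\circ F$. This identity forces $F$ to be a polynomial, and so $\widetilde N=N\deg F$.

Exchanging $u$ and $v$ shows that $N=\widetilde N$ and that $F$ is affine. It is real, because $w_R$ and $\tilde w_S$ are real on the unit circle. As $w_R$ takes infinitely many values, $G_j=\widetilde G_j\circ F$ for every $j$.

If $N\ne2$, then $F(0)=0$. For $N=1$, this holds because both restrictions have mean zero. For $N\ge3$, the function $\tilde w_S$ has a multiple zero. So $F^{-1}(0)$ is both a critical value of $w_R$ and a root of $G(X)=\widetilde G(0)$, and it must vanish because $R$ is good.

*Step 2: normalization.* Take one map $F$ from Step 1 and replace $\tilde w$ by $F^{-1}(\tilde w)$. If $N\ne2$, this is a rescaling and preserves the shape (2.1). If $N=2$, it gives a general quadratic form on the sphere.

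Now $\widetilde G_j=G_j$, and every affine map that occurs in Step 1 preserves all the $G_j$. It is therefore the identity or the reflection about the unique centre of symmetry of $G$. If the reflection occurs and $N\ne2$, this centre is $0$. If $N=2$, we move it to $0$ by subtracting a multiple of $q$ from both $w$ and $\tilde w$.

By density and compactness, every $R$ has an $S$ with $\tilde w_S=\pm w_R$, and conversely. The minus sign is needed only if all $G_j$ are even. In that case either form may be negated without changing its object.

*Step 3: the case $N\ne2$.* The leading Laurent coefficient of $w_R$ has modulus $2^{-N}\rho$. By (C.1), it is largest exactly when the plane of $R$ contains the gradients of the linear factors of $w$. By Step 2, the largest values for $w$ and $\tilde w$ agree.

Take a maximizing $R$. Its partner $S$ is then maximizing too, and we may assume $\tilde w\circ S=w\circ R$. For these views, $w(\xi)=w(RR^T\xi)$ and $\tilde w(\xi)=\tilde w(SS^T\xi)$. Any $U\in O(3)$ with $UR=S$ therefore satisfies $\tilde w\circ U=w$, and the objects are congruent.

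*Step 4: the case $N=2$.* Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $w$. By interlacing and its converse [8], the pairs $(\min w_R,\max w_R)$ fill the rectangle $[\lambda_1,\lambda_2]\times[\lambda_2,\lambda_3]$. If no minus sign is needed, the rectangles of $w$ and $\tilde w$ agree, and so do their eigenvalues.

Otherwise the two forms give the same union

$$
Z=\big([\lambda_1,\lambda_2]\times[\lambda_2,\lambda_3]\big)\ \cup\ \big([-\lambda_3,-\lambda_2]\times[-\lambda_2,-\lambda_1]\big).
$$

Choose the sign of each form so that $\lambda_2\ge0$, and so that $\lambda_3\ge-\lambda_1$ if $\lambda_2=0$. Then $\lambda_2$ is the largest first coordinate in $Z$, and

$$
\lambda_3=\max\{y:(\lambda_2,y)\in Z\},\qquad -\lambda_1=\max\{y:(-\lambda_3,y)\in Z\}.
$$

For the last identity, note that the first rectangle contributes only when $\lambda_3\le-\lambda_1$. Again the eigenvalues agree, so the objects are congruent. ∎

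## Appendix D. Proofs of Lemma 2.3 and Theorem 2.4

*Proof of Lemma 2.3.* Put $z=e^{i\theta}$. By Lüroth's theorem, the subfield of $\mathbb C(z)$ generated by the moments has a single generator $\zeta$. So $m_j=G_j(\zeta)$ with rational $G_j$. A non-constant moment has poles exactly at $z=0$ and $z=\infty$. Hence its $G_j$ has poles exactly at $\zeta(0)$ and $\zeta(\infty)$, and $\zeta$ takes these values nowhere else.

If $\zeta(0)\ne\zeta(\infty)$, a Möbius transformation moves these values to $0$ and $\infty$. After scaling, $\zeta=z^N$. This is case (I).

Otherwise move the common value to $\infty$. Then $\zeta$ is a Laurent polynomial and the $G_j$ are polynomials. Any two generators with this normalization are affinely related. The complex conjugate of $\zeta$ on the unit circle is such a generator, so we may replace $\zeta$ by its real or its imaginary part. The function $\zeta(\theta+\pi)$ is another such generator. After adding a constant to $\zeta$, it equals $\pm\zeta(\theta)$, and the leading coefficient shows that the sign is $(-1)^N$. This is case (II). ∎

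*Proof of Theorem 2.4.* Radial objects are handled as in Appendix C. Let $u$ be non-radial.

*Step 1: the possible competitors.* Suppose $m_j(\theta_i)=\tilde m_j(\tilde\theta_i)$ for all $j$ and infinitely many distinct $\theta_i$. A non-constant moment has finite fibres, so there are also infinitely many distinct $\tilde\theta_i$. The two families of moments therefore satisfy the same polynomial relations, and $m_j\mapsto\tilde m_j$ extends to an isomorphism of the fields they generate.

Let $\tilde\zeta$ be the image of $\zeta$. Then $\tilde m_j=G_j(\tilde\zeta)$, and $\tilde\zeta(\tilde\theta_i)=\zeta(\theta_i)$ for all but finitely many $i$.

In case (I), the zeros and poles of $\tilde\zeta$ lie in $\{0,\infty\}$. So $\tilde\zeta=\gamma z^{\pm\widetilde N}$, and $|\gamma|=1$. In case (II), $\tilde\zeta$ is a Laurent polynomial that is real at infinitely many points of the unit circle. It is thus a real trigonometric polynomial, of some degree $\widetilde N$.

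The isomorphism commutes with $\theta\mapsto\theta+\pi$, which multiplies the $j$-th moment by $(-1)^j$. Hence $\tilde\zeta(\theta+\pi)=(-1)^N\tilde\zeta(\theta)$. Also $\deg\tilde m_j=(\widetilde N/N)\deg m_j\le j$. So $\widetilde N$ is admissible.

*Step 2: a second admissible integer.* Let $\widetilde N\ne N$ be admissible. In case (I), take $\tilde\zeta=e^{i\widetilde N\theta}$. In case (II), take $\tilde\zeta=\gamma_0+\gamma_1\cos\widetilde N\theta$ with the same range as $\zeta$. Here $\gamma_0=0$ when $N$ is odd.

Each $G_j(\tilde\zeta)$ is real, has degree at most $j$, and is multiplied by $(-1)^j$ under $\theta\mapsto\theta+\pi$. It is therefore the restriction of a form of degree $j$. Lemma C.1 gives an object $v$ with $\mathcal P(v)=\mathcal P(u)$. Its non-constant moments have different degrees from those of $u$, so it is not congruent to $u$.

*Step 3: no second admissible integer.* In this case $N\le2$, since otherwise $N-2$ would be admissible. In case (I), Step 1 shows that $u$ is determined by partial views. It has no mirror axis, because no reflection preserves $e^{iN\theta}$.

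In case (II), $\zeta$ and $\tilde\zeta$ are sinusoids of frequency $N$, plus constants if $N=2$. In particular, $u$ has a mirror axis. The moments determine the value of $\zeta$ with finitely many exceptions. So $\mathcal P(u)=\mathcal P(v)$ implies that $\zeta$ and $\tilde\zeta$ have the same range, and then they differ by a rotation.

On the other hand, shrinking $\zeta$ towards its mean gives, by Lemma C.1, an object whose projections form an infinite proper subset of $\mathcal P(u)$. So $u$ is not determined by partial views.

Finally, if $\deg m_2=2$, then $N$ divides $2$ and every admissible integer is at most $N$. By parity it equals $N$. ∎

## Appendix E. Proof of Theorem 2.5

*Step 1: a rigid truncation.* We claim that $p=(m_2,\dots,m_J)$ is rigid for all large $J$. For $n=3$ this was shown in Appendix C.

For $n=2$, H2 excludes a mirror axis, along which all moments would be stationary. By Step 3 of Appendix D, we are in case (I) with $N\le2$. Take $J$ so large that $\zeta$ is a rational function of $p$ and that the members of $p$ already satisfy H2. Step 1 of Appendix D applies to this finite family and gives R1. Property R2 holds because $p(\theta)$ determines $e^{iN\theta}$ with finitely many exceptions, and $N=2$ means that $u$ is centrally symmetric. Property R4 is clear.

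For R3, suppose $\dot p=\kappa(\theta)\,p'$ on an interval. Then $\kappa=\dot m_2/m_2'$ is rational in $z$, and the identity holds for all $z$. This function is bounded at $0$ and $\infty$. The four zeros of $m_2'$ lie on the unit circle, and at each of them some $m_j'$ is non-zero. So $\kappa$ has no pole and is constant, which proves R3.

By R4, the symmetry group of $p$ is finite. These groups decrease with $J$, so we may fix $J$ such that it equals $\mathrm{Sym}(u)$.

*Step 2: finitely many views.* Let $\mathcal T$ be the space of families of forms of degrees $2,\dots,J$, and put $k_0=\dim\mathcal T+1$. For $k\ge k_0$ define

$$
F(\tilde p,S_1,\dots,S_k)=(\tilde p\circ S_i-p\circ R_i)_{i=1}^k .
$$

If $\tilde p$ is not congruent to $p$, then by R1 the views $R$ for which $p\circ R=\tilde p\circ S$ is solvable form a set of dimension at most $\dim\mathcal V-1$. So the tuples $(R_i)$ for which $F$ has a zero with such a $\tilde p$ form a semialgebraic set of dimension at most

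$$
\dim\mathcal T+k(\dim\mathcal V-1)<k\dim\mathcal V .
$$

Together with R2, this shows that for almost all $(R_i)$,

$$
F^{-1}(0)=\big\{(p\circ U^{-1},Ug_1R_1,\dots,Ug_kR_k):U\in O(n),\ g_i\in\mathrm{Sym}(u)\big\}.
$$

This is a finite union of compact $O(n)$-orbits.

The kernel of $DF$ at $(p,R_1,\dots,R_k)$ consists of the solutions of

$$
\dot p\circ R_i+D\Psi(R_i)\dot R_i=0,\qquad i=1,\dots,k .
$$

The same dimension count, with R3 in place of R1, shows that for almost all $(R_i)$ every solution has $\dot p(\xi)=Dp(\xi)\Theta\xi$. By R4, $\dot R_i=-\Theta R_i$. The kernel is thus the tangent space of the orbit. This also holds for the finitely many tuples $(g_iR_i)$, and hence on all of $F^{-1}(0)$.

Taylor's formula near $F^{-1}(0)$ and compactness away from it now give

$$
\operatorname{dist}\big((\tilde p,S),F^{-1}(0)\big)\le C\,\|F(\tilde p,S)\| \tag{E.1}
$$

for $\tilde p$ in any fixed bounded set and all $S\in\mathcal V^k$.

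*Step 3: from the residual to the moments.* Let $x=(S_i,\tilde s_i)$ and $v\in\mathcal C$, and put $\varepsilon=\|A(x)v-d\|$. By H1, all shifted projections are supported in a fixed bounded set. So the moments of order at most $J$ of each predicted projection are within $\mathcal O(\varepsilon)$ of those of the data.

For small $\varepsilon$, the mass of $v$ is $1+\mathcal O(\varepsilon)$. Under either alternative in H1, its $L^1$ norm is bounded. Its centroid $\tau$ and its family $\tilde p$ of normalized central moments are therefore bounded as well. Comparing the central moments and the centroids of the projections gives

$$
F(\tilde p,S)=\mathcal O(\varepsilon),\qquad S_i^T\tau+\tilde s_i=s_i+\mathcal O(\varepsilon).
$$

By (E.1), $\operatorname{dist}(x,\mathcal X_*)\le C'\varepsilon$. As $x$ ranges over a bounded set, this extends to all $\varepsilon$ after enlarging $C'$. Taking the infimum over $v$ proves the theorem. ∎

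## Appendix F. Proofs of Corollaries 2.6 and 2.7

*Proof of Corollary 2.6.* The assumption gives $\|A(x)v-d^\delta\|^2\le\delta^2+2\lambda r(u)$. By Theorem 2.5,

$$
\sqrt{2c}\,\operatorname{dist}(x,\mathcal X_*)\le\|A(x)v-d\|\le2\delta+\sqrt{2\lambda r(u)} .
$$

This implies the stated bound. ∎

*Proof of Corollary 2.7.* Put $e=x-x_*$, $v=\overline v(x)$ and $\varrho=A(x)v-d$. Near $x_*$ the set $\mathcal X_*$ is a manifold, and the slice is complementary to it. So Theorem 2.5 gives $\|\varrho\|^2\ge2c_1\|e\|^2$ for some $c_1>0$.

Let $D(x,v)$ be the derivative of $A(x)v$ in $x$, and put $g=\nabla_xf(x,v)=D(x,v)^*\varrho$. Optimality of $v$ gives $\|\varrho\|\le\|A(x)u-d\|=\mathcal O(\|e\|)$. By injectivity, $v-u=\mathcal O(\|e\|)$. Hence $\|g\|\le C\|e\|$.

Since $\mathcal C$ is convex and contains $u$, we have $\langle\varrho,A(x)(u-v)\rangle\ge0$. Therefore

$$
\|\varrho\|^2\le\langle\varrho,A(x)u-d\rangle=\langle\varrho,D(x,v)e\rangle+\mathcal O(\|e\|^3)=\langle g,e\rangle+\mathcal O(\|e\|^3).
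$$

For small $e$ this gives $\langle g,e\rangle\ge c_1\|e\|^2$, and so

$$
\|e-\alpha g\|^2\le(1-2\alpha c_1+\alpha^2C^2)\,\|e\|^2 .
$$

The factor is less than one when $\alpha<2c_1/C^2$. ∎
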